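# On self-nested diagonals of strict Archimedean copulas: A short proof of the expressions of transformations and generators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Di Bernardino and Rullière (2013) expressed the generators of a strict Archimedean copula, and the transformations between two such copulas, in terms of self-nested diagonals. We give a short self-contained proof of these expressions in any dimension $d\ge 2$, including existence and uniqueness for an arbitrary normalization point. The proof rests on one identity, obtained by comparing integer powers in the manner of Eudoxus and Hölder. It solves no functional equation and quotes no uniqueness theorem for generators.

**Keywords:** Strict Archimedean copulas, transformations of copulas, self-nested diagonals, comparison of powers.

## 1 Introduction

### 1.1 Basic notions

Fix a dimension $d\ge2$. A *generator* of a $d$-dimensional copula $C$ is a decreasing bijection $\phi:[0,\infty]\to[0,1]$ such that

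$$C(u_1,\ldots,u_d)=\phi\big(\phi^{-1}(u_1)+\cdots+\phi^{-1}(u_d)\big),\qquad u_1,\ldots,u_d\in[0,1]. \tag{1}$$

A copula having such a generator is called *strict Archimedean*. This is the class considered by Di Bernardino and Rullière (2013). For background, see Nelsen (1999) and McNeil and Nešlehová (2009).

A *transformation* is an increasing bijection $T$ of $[0,1]$. It transforms a copula $C_0$ into a copula $\widetilde C$ if

$$\widetilde C(u_1,\ldots,u_d)=T\circ C_0\big(T^{-1}(u_1),\ldots,T^{-1}(u_d)\big),\qquad u_1,\ldots,u_d\in[0,1]. \tag{2}$$

Such transformations are studied by Morillas (2005) and, more recently, by Herrmann et al. (2026).

Given a strict Archimedean copula $C$, choose any one of its generators $\psi$. The associated *self-nested diagonals* are the functions

$$\delta_r(u)=\psi\big(d^{\,r}\,\psi^{-1}(u)\big),\qquad u\in(0,1),\ r\in\mathbb R. \tag{3}$$

Thus $\delta_1(u)=C(u,\ldots,u)$, and $\delta_r$ is an iterate of real order of this diagonal section. We do not assume that the family (3) is independent of the choice of $\psi$. This will follow from the proof.

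### 1.2 The problem and earlier work

The main result of Di Bernardino and Rullière (2013) consists of their Propositions 3.1 and 3.2 and Corollary 3.2. It recovers a transformation or a generator from one point of its graph and the families (3). Three points bear on its proof.

i) *The substitution.* If the generator to be recovered is the one used in (3), its expression follows by putting $d^{\,r}=t/t_0$ and $u=\psi(t_0)$. Those authors note this in their Remark 5 and in the proof of their Corollary 3.2, and we do not improve on it.

ii) *The choice of the generator.* The full result concerns every generator and every transformation, whichever generator was used in (3). The original proof first describes the classes of equivalent generators, referring to Nelsen (1999), and of equivalent transformations. It then establishes a conjugacy between the two families of diagonals (Lemmas 2.1, 2.2 and 3.3 there). The shortest complete route we know of combines the substitution with the theorem that generators are unique up to scale (see Klement et al. (2000), Theorem 5.1, and Klement et al. (2004)). That theorem is usually proved through Cauchy's equation (see Aczél (1966)), or by forming roots and rational powers and extending by continuity. Real powers built in this way are treated by Walker and Walker (2002).

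iii) *The role of the diagonal.* The diagonal section alone does not in general determine the copula (see Alsina et al. (2006), Section 3.8, Segers (2011) and, for sections along other curves, Bauza-Llompart et al. (2026)). A proof therefore has to use more of $C$ than $\delta_1$.

We settle i) and ii) in a single step, by reading the order $r$ in (3) directly from inequalities between integer powers. This needs one induction and the fact that a positive number is the infimum of the rationals above it. The equivalence classes, the conjugacy, Cauchy's equation, roots and continuity all drop out of the argument.

Measuring a ratio by comparing multiples is an old idea. It is Eudoxus' definition of proportion (Euclid, *Elements*, Book V), and Hölder (1901) used it to measure Archimedean ordered quantities. See Krantz et al. (1971), Chapter 2, and Deroin et al. (2014), Section 3.1. Neither this idea nor the expressions are ours. Our contribution is only the shorter derivation of the latter from the former.

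### 1.3 Organization of the paper

Section 2 proves the identity on which everything depends. Section 3 deduces the expressions of generators and transformations, and comments on their scope. Neither section uses any of the results cited above.

## 2 An identity for self-nested diagonals

Define the powers of $u\in(0,1)$ with respect to $C$ by

$$u^{[1]}=u,\qquad u^{[n+1]}=C\big(u^{[n]},u,1,\ldots,1\big),\quad n\ge1,$$

where there are $d-2$ arguments equal to $1$. No generator enters this definition.

**Lemma 2.1** (Passing between two points of a generator)**.** *Let $C$ be a strict Archimedean copula, and let $\delta_r$ be given by (3) for some generator $\psi$ of $C$. Then every generator $\chi$ of $C$ satisfies*

$$\chi(t)=\delta_{\log_d(t/s)}\big(\chi(s)\big),\qquad s,t\in(0,\infty). \tag{4}$$

*Proof:* Put $u=\chi(t)$ and $v=\chi(s)$. Since $\chi^{-1}(1)=0$, Equation (1) gives $u^{[n]}=\chi(nt)$ and $v^{[m]}=\chi(ms)$ by induction. As $\chi$ is strictly decreasing, $u^{[n]}\ge v^{[m]}$ holds exactly when $m/n\ge t/s$. Hence

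$$\frac{\chi^{-1}(u)}{\chi^{-1}(v)}=\frac ts=\inf\Big\{\frac mn:\ m,n\ge1 \text{ integers},\ u^{[n]}\ge v^{[m]}\Big\}. \tag{5}$$

The infimum depends only on $C$, $u$ and $v$, so the same computation with $\psi$ shows that it also equals $\psi^{-1}(u)/\psi^{-1}(v)$. Therefore $u=\psi\big(\tfrac ts\,\psi^{-1}(v)\big)$, which is (4). $\square$

## 3 Expressions of generators and transformations

### 3.1 Main result

Parts (a), (b) and (c) below are respectively Corollary 3.2, Proposition 3.1 and Proposition 3.2 of Di Bernardino and Rullière (2013). The existence and uniqueness assertions spell out what it means for the normalization point to be arbitrary.

**Theorem 3.1** (Generators and transformations from self-nested diagonals)**.** *Let $C_0$ and $\widetilde C$ be strict Archimedean copulas of dimension $d\ge2$. Let $\delta_r$ and $\widetilde\delta_r$ be their respective families (3), built from any of their generators.*

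*(a) For each $(t_0,\varphi_0)\in(0,\infty)\times(0,1)$, exactly one generator $\widetilde\phi$ of $\widetilde C$ satisfies $\widetilde\phi(t_0)=\varphi_0$. It is given by*

$$\widetilde\phi(t)=\widetilde\delta_{\rho(t)}(\varphi_0),\qquad \rho(t)=\frac1{\ln d}\ln\frac t{t_0},\qquad t\in(0,\infty). \tag{6}$$

*(b) For each $(x_0,y_0)\in(0,1)^2$, exactly one transformation $T$ transforms $C_0$ into $\widetilde C$ and satisfies $T(x_0)=y_0$. It is given by $T(0)=0$, $T(1)=1$ and*

$$T(x)=\widetilde\delta_{r(x)}(y_0),\qquad x\in(0,1), \tag{7}$$

*where $r(x)$ is the unique real number such that $\delta_{r(x)}(x_0)=x$. If $C_0$ is the independence copula, then $r(x)=\frac1{\ln d}\ln\big(\frac{\ln x}{\ln x_0}\big)$.*

*(c) For this $T$ and any generator $\phi$ of $C_0$, the function $T\circ\phi$ is the generator (6) of $\widetilde C$ with $(t_0,\varphi_0)=(\phi^{-1}(x_0),y_0)$. In particular, it depends on $C_0$, $\phi$ and $x_0$ only through $t_0$.*

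*Proof:* (a) Take any generator $\psi$ of $\widetilde C$ and put $a=\psi^{-1}(\varphi_0)/t_0$. The factor $a$ cancels in (1), so $t\mapsto\psi(at)$ is a generator of $\widetilde C$ through $(t_0,\varphi_0)$. By (4) with $s=t_0$, every generator through this point is given by (6).

(b) and (c) Fix a generator $\phi$ of $C_0$ and put $t_0=\phi^{-1}(x_0)$. The right-hand side of (2) is that of (1) with $T\circ\phi$ in place of $\phi$. So $T$ transforms $C_0$ into $\widetilde C$ and satisfies $T(x_0)=y_0$ if and only if $T\circ\phi$ is a generator of $\widetilde C$ through $(t_0,y_0)$. By (a) there is exactly one such generator $\widetilde\phi$, hence exactly one such transformation, $T=\widetilde\phi\circ\phi^{-1}$. This also proves (c).

Now write $x\in(0,1)$ as $x=\phi(t)$. Equation (4), applied to $C_0$ and then to $\widetilde C$, gives

$$x=\delta_{\rho(t)}(x_0),\qquad T(x)=\widetilde\phi(t)=\widetilde\delta_{\rho(t)}(y_0).$$

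By (3), $r\mapsto\delta_r(x_0)$ is strictly decreasing, so $r(x)=\rho(t)$ and (7) follows. For the independence copula take $\phi(t)=e^{-t}$, so that $t/t_0=\ln x/\ln x_0$. $\square$

### 3.2 Consequences and scope

**Remark 1** (Equivalence classes and conjugacy)**.** The preliminary facts of the original proof now appear as consequences.

- Equation (4) reads $\delta_r(\chi(s))=\chi(d^{\,r}s)$, so the family (3) is the same for all generators of $C$.
- Taking $s=1$ in (4) gives $\chi(t)=\psi(at)$ with $a=\psi^{-1}(\chi(1))>0$. Thus generators are unique up to scale.
- Applying this to $T_1\circ\phi$ and $T_2\circ\phi$ shows that two transformations of $C_0$ into $\widetilde C$ satisfy $T_2(x)=T_1\circ\phi\big(a\,\phi^{-1}(x)\big)$ for some $a>0$.
- Taking $x=\delta_r(x_0)$ in (7) gives $T(\delta_r(x_0))=\widetilde\delta_r(y_0)$ for all real $r$.

**Remark 2** (Reachability)**.** The original Proposition 3.2 assumes that $\widetilde C$ can be obtained by transforming $C_0$. By (b), this always holds for two strict Archimedean copulas of the same dimension. Conversely, if $T$ transforms a strict Archimedean copula with generator $\phi$ into a copula, then $T\circ\phi$ is a generator of the latter. Theorem 3.1 therefore covers every transformed copula in the original statements.

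**Remark 3** (Choice of the family)**.** Like the original statements, Theorem 3.1 concerns the family (3). It fails for an arbitrary family that satisfies $\gamma_{r+r'}=\gamma_r\circ\gamma_{r'}$ and $\gamma_1=\delta_1$, as the standard periodic perturbation shows (compare Alsina et al. (2006), Section 3.8). For $0<\varepsilon<(\ln d)/(2\pi)$, put

$$g(t)=t\,e^{\varepsilon\sin(2\pi\log_d t)},\qquad h(t)=e^{-g(t)},\qquad \gamma_r(u)=h\big(d^{\,r}h^{-1}(u)\big).$$

The function $g$ is an increasing bijection of $(0,\infty)$ with $g(d\cdot t)=d\cdot g(t)$ and $g(1)=1$. Hence the $\gamma_r$ obey the composition law, and $\gamma_1(u)=u^d$ is the diagonal section of the independence copula. With $(t_0,\varphi_0)=(1,e^{-1})$, however, formula (6) applied to $\gamma_r$ returns $h$, whereas the generator through this point is $e^{-t}$.

## Conclusions

For strict Archimedean copulas in any dimension $d\ge2$, the three expressions of Di Bernardino and Rullière (2013) follow from the single identity (4). That identity holds because the ratio $\chi^{-1}(u)/\chi^{-1}(v)$ can be read from the copula by comparing powers of $u$ and $v$. The description of equivalent generators and transformations is then a consequence of the argument instead of a prerequisite for it.
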